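# Upper Bounds on the Generic VC-Dimension of Two Layer Networks with Small Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether making the weights of a smooth two layer network small reduces the number of points it can shatter, when no margin is required. For a network with $k$ hidden units and $W$ weights, we show that almost every sample of more than $CW\log\log k$ points ceases to be shattered once the weights are small enough. With unrestricted weights, an open set of samples of size $\Omega(W\log k)$ is shattered. The upper bound holds for every input dimension and width, and the factor $\log\log k$ cannot be improved. It applies to gaussian and other radial basis functions, to tanh networks without hidden offsets, and to arctan and sine networks with arbitrary offsets. Hence, for every input distribution with a density, $O(W\log\log k)$ examples suffice for generalization to any fixed accuracy in the limit of small weights.

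## 1 Introduction

Weight decay is a common way of controlling the complexity of a neural network. An early explanation of its success was that a sigmoidal network with small weights is nearly linear, and so should have about the capacity of a linear classifier. This was refuted in [Lee *et al.* 1995], where the VC-dimension of a two layer tanh network is shown to be $\Omega(W)$ however small its $W$ weights are.

That result does not say whether small weights reduce the capacity at all. With $k$ hidden units and unrestricted weights, two layer sigmoidal networks and radial basis functions can shatter $\Omega(W\log k)$ points [Sakurai 1993, Schmitt 2001, Csikós *et al.* 2018]. We ask how much of this survives when a sample is fixed and the weights are then made small. Sets of samples of measure zero will be ignored, since they are never drawn from a distribution with a density.

**Definition 1** *A real function $f$ on an open set $X\subset\mathbf R^n$ induces the dichotomy $\{j:f(x_j)>0\}$ of a sample $(x_1,\dots,x_m)\in X^m$. A class shatters the sample if it induces all $2^m$ dichotomies, and its VC-dimension is the largest size of a shattered sample. Let $F=(F_\varepsilon)_{\varepsilon>0}$ be classes which shrink as $\varepsilon$ decreases. The* generic VC-dimension $\mathrm{gVC}(F)$ *is the largest $m$ for which the samples shattered by every $F_\varepsilon$ do not form a null subset of $X^m$.*

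Here $\varepsilon$ will bound the hidden weights. The size of the output weights is immaterial, because scaling a function by a positive number does not change its signs.

The published upper bounds that we know of do not answer the question. For real inputs, [Karpinski and Macintyre 1997] gives $O(W^2k^2)$. For bounded integer inputs, [Bartlett and Williamson 1996] gives $O(W\log W)$. Neither improves as the weights shrink. The bounds of [Bartlett 1998] do improve, but they require a margin. It is shown in [Sontag 1997] that *some* open set of samples of size $O(W)$ is not shattered. This is true also for unrestricted weights, and says nothing about the remaining samples.

In this paper we prove that $\mathrm{gVC}(F)=O(W\log\log k)$ for all analytic hidden units with a local independence property. As the weights vanish, the parameters of the $k$ units collide, and a rescaled network tends to a limit. Such limits are familiar in interpolation [de Boor and Ron 1990, Driscoll and Fornberg 2002]. They involve the parameters to degree as high as $k$, so the standard counting argument [Goldberg and Jerrum 1995] gives only $O(W\log k)$. Our main step is to show that $O(k/\log k)$ of the units account for all the high degree behaviour. The other parameters can be made to enter with low degree.

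Section 2 proves the general upper bound, which is our main result. Section 3 applies it to particular networks, and ends with an example showing that it is sharp.

## 2 Parametrized Function Classes

Throughout, $X\subset\mathbf R^n$ is open and connected, $k\ge4$, $[k]=\{1,\dots,k\}$, and $\log$ is to base 2. We put $L=\lfloor\log k\rfloor+1$, so that $3\le L\le k$. The letters $c$ and $C$ denote positive absolute constants. We allow complex parameters, as this will be useful for offsets.

**Definition 2** *A* unit *with $r\ge1$ parameters is a function*
$$\varphi(a,x)=\sum_{\alpha\in\mathbf N^r}\varphi_\alpha(x)\,a^\alpha ,$$
*where each $\varphi_\alpha:X\to\mathbf C$ is real analytic, and the series converges absolutely for all $x\in X$ and all $a$ in a neighbourhood of $0\in\mathbf C^r$. It has the* local independence property (LIP) *if the $\varphi_\alpha$ are linearly independent over $\mathbf C$. The class $F_\varepsilon$ consists of the real valued functions of the form*
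$$f(x)=\sum_{i=1}^k w_i\,\varphi(a_i,x),\qquad w_i\in\mathbf C,\quad \|a_i\|_\infty<\varepsilon .$$
*The number of parameters is $W=k(r+1)$.*

We will need the following theorem from [Forster 2002].

**Theorem 3 (Forster)** *Let a real matrix have rows and columns indexed by subsets $T,R\subset[m]$. If each $(T,R)$ entry is nonzero with sign $(-1)^{|T\cap R|}$, then the rank is at least $2^{m/2}$.*

It reduces the problem to counting dimensions. The analogous argument for zero patterns is in [Rónyai *et al.* 2001].

**Lemma 4** *If a class $P$ shatters $(x_1,\dots,x_m)$, then the vectors $\pi(p)=\big(\prod_{j\in R}p(x_j)\big)_{R\subset[m]}$, $p\in P$, span a space of dimension at least $2^{m/2}$.*

**Proof.** For each $T$, choose $p_T\in P$ with $p_T(x_j)\le0$ exactly when $j\in T$. For small $\eta>0$, Theorem 3 applies to the matrix with rows $\pi(p_T-\eta)$. Expanding the products shows that these rows are the images of the $\pi(p_T)$ under one linear map. $\square$

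We next describe the limits of networks as the weights vanish. Let $\Pi=\mathbf C[y_1,\dots,y_r]$, and let $\mathfrak m$ be the ideal of polynomials vanishing at $0$.

**Definition 5** *A* collision *is a sequence, indexed by $t$, of $k$-tuples of distinct points $a_{1t},\dots,a_{kt}\in\mathbf C^r$, all tending to $0$. For $S\subset[k]$, the* limit ideal $I_S$ *consists of the coefficientwise limits of sequences $G_t\in\Pi$ of bounded degree with $G_t(a_{it})=0$ for all $i\in S$.*

Directly from the definition, $I_S$ is an ideal, $I_\emptyset=\Pi$, $I_{\{i\}}=\mathfrak m$, and $I_S\subset\mathfrak m$ for nonempty $S$. Multiplying the approximating polynomials gives
$$I_SI_{S'}\subset I_{S\cup S'},\qquad\text{and so}\qquad \mathfrak m^{|S|}\subset I_S. \tag{1}$$
Write $G_x=\sum_{|\alpha|<k}\varphi_\alpha(x)y^\alpha$.

**Lemma 6** *Given a collision and nonzero vectors $w_t\in\mathbf C^k$, we can pass to a subsequence and multiply each $w_t$ by a positive number so that the following hold.*

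1. *For each nonempty $S$, there is a set $B_S$ of monomials which, for every $t$, is a basis of the functions on $\{a_{it}:i\in S\}$. The coordinate vector $\kappa_{St}(G)$ of any $G\in\Pi$ in this basis tends to a limit $\kappa_S(G)$. The map $\kappa_S$ is onto and has kernel $I_S$, so $I_S$ has codimension $|S|$.*
2. *For each $G\in\Pi$, $\mu_t(G):=\sum_iw_{it}G(a_{it})$ tends to $\lambda(G)$, where $\lambda$ is a nonzero linear functional vanishing on $I_{[k]}$.*
3. *For each $x\in X$, $\sum_iw_{it}\varphi(a_{it},x)$ tends to $\lambda(G_x)$.*

**Proof.** The monomials with all exponents below $k$ span the functions on any $k$ points. Among them, choose $|S|$ whose matrix of values at $\{a_{it}:i\in S\}$ has the largest determinant in modulus. On a subsequence, this choice $B_S$ is independent of $t$. By Cramer's rule, every monomial with exponents below $k$ has coordinates of modulus at most 1.

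For each $l$, the polynomial $\prod_{i=1}^k(y_l-(a_{it})_l)$ vanishes at all the points. The moduli of its nonleading coefficients sum to at most some $\eta_t>0$, where $\eta_t\to0$, and we may assume $\eta_t\le1$. Using it repeatedly to lower exponents gives
$$\|\kappa_{St}(y^\alpha)\|_\infty\le\eta_t^{\sum_l\lfloor\alpha_l/k\rfloor}\quad\text{for all }\alpha. \tag{2}$$
So the coordinates of all but finitely many monomials tend to zero, and on a subsequence the others converge too. The limit $\kappa_S$ is onto because it takes $B_S$ to the standard basis.

If $\kappa_S(G)=0$, subtracting from $G$ its interpolant in the span of $B_S$ shows that $G\in I_S$. Conversely, if $G_t\to G$ as in Definition 5, then $\kappa_{St}(G)=\kappa_{St}(G-G_t)\to0$ by (2). This proves part 1.

Scale $w_t$ so that the largest modulus of $\mu_t$ on $B_{[k]}$ is 1, and pass to a subsequence on which these $k$ values converge. Part 2 follows from part 1.

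Finally, fix $0<\eta<1$. For large $t$, (2) gives $|\mu_t(y^\alpha)|\le k\eta^{|\alpha|/k-r}$ for all $\alpha$. If $\eta$ is small enough, dominated convergence applies to $\sum_\alpha\varphi_\alpha(x)\mu_t(y^\alpha)$. Since $\lambda$ vanishes on $\mathfrak m^k$, the limit is $\lambda(G_x)$. $\square$

**Definition 7** *The* limit class $P$ *consists of the zero function and all real valued functions $x\mapsto\lambda(G_x)$ that arise as in Lemma 6.*

The next lemma says that a small subset of the colliding points controls the whole collision. Its symmetry argument is of the kind used for random sampling in geometric optimization [Gärtner and Welzl 2001].

**Lemma 8** *Let $H=14L^2$. For a collision satisfying part 1 of Lemma 6, there is a nonempty $S\subset[k]$ with $|S|\le4k/L$ and $I_S^H\subset I_{[k]}$.*

**Proof.** Put $q=2L^2$ and $M=4q(k+1)\le k^5$. Choose independent random sets $S$ and $S_{jl}$, for $j\in[q]$ and $l\in[M]$. Each contains each element of $[k]$ independently with probability $1/L$. Let $J_j=\sum_lI_{S_{jl}}$.

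Among any subspaces of codimension at most $k$, at most $k+1$ can fail to lie in the sum of the others. Indeed, adding these one at a time lowers the codimension at each step. By symmetry, $\Pr(I_S\not\subset J_j)\le(k+1)/(M+1)$. So, except with probability at most $1/4$, we have $I_S\subset J_j$ for all $j$.

Now fix $l_1,\dots,l_q$. Each element lies outside $\bigcup_jS_{jl_j}$ with probability $(1-1/L)^q\le k^{-2}$, independently of the others. The probability that $6q$ or more elements lie outside is at most $k^{6q}k^{-12q}$. There are $M^q\le k^{5q}$ choices of $l_1,\dots,l_q$. So, except with probability at most $k^{-q}$, every such union misses fewer than $6q$ elements.

Also $\Pr(|S|>4k/L)\le1/4$ and $\Pr(S=\emptyset)\le1/e$. The four failure probabilities sum to less than 1. For an outcome avoiding all four, $I_S\subset\mathfrak m$, and (1) gives
$$I_S^{7q}\subset J_1\cdots J_q\,\mathfrak m^{6q}=\sum_{l_1,\dots,l_q}I_{S_{1l_1}}\cdots I_{S_{ql_q}}\,\mathfrak m^{6q}\subset I_{[k]}.\qquad\square$$

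We also need coordinates in which $\Pi/I_S$ has a basis of low degree. For two variables, such a result is proved with a better constant in [Shustin 2004]. Our proof works in any number of variables. It differentiates in a generic family, a device used for example in [Ein *et al.* 1995].

**Lemma 9** *Let $I\supset\mathfrak m^k$ be a proper ideal of codimension at most $k$, and suppose $\binom{d+r}{r}>k$. Among $r$-tuples $u=(u_1,\dots,u_r)$ of polynomials of degree less than $k$, there is a nonempty Zariski open set on which $\det Du(0)\ne0$ and the monomials $u^\beta$ with $|\beta|<2d$ span $A=\Pi/I$.*

**Proof.** Let $E_j\subset A$ be the span of the $u^\beta$ with $|\beta|\le j$. Require that $\det Du(0)\neq0$, and that $\dim E_j$ be as large as possible for each $j\le2d$. These conditions define a nonempty Zariski open set. The first implies that $u$ generates $\Pi/\mathfrak m^k$, and hence $A$.

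Suppose $G$ has degree at most $j\le 2d$ and $G(u)=0$ in $A$. Take $g\in A$, and let $u^{(s)}$ be $u$ with $u_l$ replaced by $u_l+sg$. Evaluation at $u^{(s)}$ is a linear map from the polynomials of degree at most $j$ to $A$. Its rank is maximal at $s=0$, so it is constant nearby. Hence there is a differentiable family $G_s$ in its kernel with $G_0=G$. Differentiating $G_s(u^{(s)})=0$ at $s=0$ gives
$$g\cdot(\partial_lG)(u)\in E_j\quad\text{for all }g\in A. \tag{3}$$

Let $K_j$ consist of the homogeneous polynomials $h$ of degree $j$ with $h(u)\in E_{j-1}$. Then $K=\bigoplus_{j\ge1}K_j$ is an ideal. If $h\in K_j$ and $j\le2d$, then $h$ plus terms of lower degree vanishes at $u$. Applying (3) with $g$ a quadratic monomial in $u$ shows that
$$Q\,\partial_lh\in K\quad\text{for every quadratic monomial }Q. \tag{4}$$

Since $\binom{d+r}r>k$, there is a nonzero $h\in K_d$. We claim that $Nh'\in K$ whenever $0\le i\le d$, $N$ is a monomial of degree $2i$, and $h'$ is a derivative of $h$ of order $i$. This holds for $i=0$. If it holds for some $i<d$, then (4) gives
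$$QN\,\partial_lh'+Q(\partial_lN)h'\in K.$$
The second term is in $K$ by the induction hypothesis. So the first is too, which proves the claim.

Some derivative of order $d$ is a nonzero constant, so $K$ contains all monomials of degree $2d$. Thus $E_{2d}=E_{2d-1}$. This space contains 1 and is closed under multiplication by each $u_l$, so it equals $A$. $\square$

**Theorem 10** *For any unit, $\mathrm{VCdim}(P)\le CW\log\log k$.*

**Proof.** Suppose $P$ shatters $(x_1,\dots,x_m)$, where $\rho:=m/W\ge1$. Choose $2^m$ functions which do so. Each nonzero one comes with a collision, a functional $\lambda$, and a set $S$ from Lemma 8.

*Coordinates.* Put $b=\lfloor k^{1/r}\rfloor$ and $d=Lb$. More than $k$ monomials in the first $\min(r,L)$ variables have all exponents at most $b$. Hence $\binom{d+r}r>k$.

Choose one $u$ satisfying Lemma 9 for all of the finitely many ideals $I_S$. Subtracting constants, we may assume $u(0)=0$. Since $u$ generates $\Pi/\mathfrak m^k$, there are polynomials $g_j(z)$ of degree less than $k$, in variables $z=(z_1,\dots,z_r)$, with $G_{x_j}\equiv g_j(u)$ modulo $\mathfrak m^k$. Each chosen nonzero function $p$ then satisfies $p(x_j)=\lambda(g_j(u))$.

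*Lowering the degree.* Fix such a $p$, and let $s=|S|$. Choose a set $B$ of $s$ multi-indices of degree less than $2d$, including $0$, such that the $u^\beta$, $\beta\in B$, form a basis of $\Pi/I_S$. For indeterminates $\theta=(\theta_{l\beta\gamma})$, define
$$e_{l\beta}=z_lz^\beta-\sum_{\gamma\in B}\theta_{l\beta\gamma}z^\gamma,\qquad l\in[r],\ \beta\in B.$$
There is a unique value $\theta^*$ for which all $e_{l\beta}(u,\theta^*)$ lie in $I_S$.

Every monomial $z^\alpha$ is a sum of terms
$$Q(\theta)\,z^\beta\,e_{l_1\beta_1}\cdots e_{l_h\beta_h},\qquad \beta\in B,\quad \deg Q+h\le|\alpha|.$$
This follows by induction on $|\alpha|$, substituting $e_{l\beta}+\sum_\gamma\theta_{l\beta\gamma}z^\gamma$ for $z_lz^\beta$. Fix such expansions, depending only on $B$.

Expand $g_j$ in this way, delete the terms with $h\ge H$, and call the result $\tilde g_j(z,\theta)$. It has degree at most $2dH$ in $z$, and less than $k$ in $\theta$. At $(u,\theta^*)$, the deleted terms lie in $I_S^H\subset I_{[k]}$, on which $\lambda$ vanishes. So if
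$$\Phi_j(w,z^{(1)},\dots,z^{(k)},\theta)=\sum_{i=1}^kw_i\,\tilde g_j(z^{(i)},\theta),$$
then
$$p(x_j)=\lim_t\Phi_j\big(w_t,u(a_{1t}),\dots,u(a_{kt}),\theta^*\big). \tag{5}$$
The polynomials $\Phi_j$ depend on $p$ only through $B$. We now bound the dimension of the span of the products $\prod_{j\in R}\Phi_j$.

*Dependence on $\theta$.* Take $\zeta=(\zeta_1,\dots,\zeta_s)\in(\mathbf C^r)^s$ with $\Delta(\zeta):=\det(\zeta_i^\beta)_{i\in[s],\beta\in B}\ne0$. There is a unique $\theta(\zeta)$ for which all the $e_{l\beta}$ vanish at all the $\zeta_i$. Let $\Theta_B$ be the closure of the set of these values.

The vectors $\kappa_S(u^\beta)$ form a basis, so the vectors $\kappa_{St}(u^\beta)$ do too for large $t$. Thus $\zeta^{(t)}=(u(a_{it}))_{i\in S}$ has $\Delta\ne0$. The entries of $\theta(\zeta^{(t)})$ are the coordinates of the $\kappa_{St}(u_lu^\beta)$ in this basis, so they tend to those of $\theta^*$. Hence $\theta^*\in\Theta_B$.

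By Cramer's rule, $\Delta$ and the entries of $\Delta\,\theta(\zeta)$ are polynomials of degree at most $2ds$ in $rs$ variables. If $\deg Q\le mk$, then $\Delta^{mk}Q(\theta(\zeta))$ is a polynomial of degree at most $2dsmk$, and it determines $Q$ on $\Theta_B$. So the restrictions of such $Q$ to $\Theta_B$ span a space of dimension at most
$$N_1=\binom{2dsmk+rs}{rs}\le\big(e(1+2dmk/r)\big)^{rs}.$$

*Dependence on the other variables.* Each product $\prod_{j\in R}\Phi_j$ is invariant under permutations of the $k$ pairs $(w_i,z^{(i)})$. Its monomials $\prod_iw_i^{\nu_i}(z^{(i)})^{\alpha_i}$ satisfy $\sum\nu_i\le m$ and $\sum|\alpha_i|\le2dHm$. We count the orbits of these monomials.

Write $\alpha_i=b\gamma_i+\delta_i$, where $\delta_i\in\{0,\dots,b-1\}^r$. This set has at most $k$ elements. Each orbit has a representative in which $\delta_1,\dots,\delta_k$ are sorted, and there are at most $4^k$ sorted sequences. The $\nu_i$ and the entries of the $\gamma_i$ are $W$ nonnegative integers with sum at most $m(1+2LH)$. So the number of orbits is at most
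$$N_2=4^k\binom{m(1+2LH)+W}{W}\le2^W(30eL^3\rho)^W.$$

*Counting.* As functions on $\mathbf C^W\times\Theta_B$, the $2^m$ products span a space of dimension at most $N_1N_2$. Their vectors of values therefore lie in a subspace of $\mathbf C^{2^m}$ of at most this dimension, which depends only on $B$. Subspaces are closed, so by (5) it contains $\pi(p)$. Taking $w=0$ shows that it also contains $\pi(0)$.

There are at most $(2d)^{4rk/L}$ choices of $B$. Since $d\le k^2$ and $m/r\le2k\rho$, we have $2d\cdot e(1+2dmk/r)\le k^9\rho$. Lemma 4 now gives
$$2^{m/2}\le(k^9\rho)^{4W/L}\,2^W(30eL^3\rho)^W.$$
Taking logarithms, $\rho/2\le44+3\log L+3\log\rho$. Hence $\rho=O(\log L)$. $\square$

It remains to pass from the limit class back to the networks.

**Theorem 11** *Suppose the unit has LIP. For every $m$ and almost every sample in $X^m$, there is an $\varepsilon>0$ such that each dichotomy induced by $F_\varepsilon$ differs in fewer than $W$ places from one induced by $P$. Consequently,*
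$$\mathrm{gVC}(F)\le CW\log\log k.$$

**Proof.** Let $V$ be the Zariski closure of the set of all vectors $(\sum_iw_ia_i^\alpha)_{|\alpha|<k}$. It is a cone of dimension at most $W$. For every $\lambda$ in Lemma 6, it contains the nonzero vector $(\lambda(y^\alpha))_{|\alpha|<k}$.

For $v\ne0$, LIP shows that $\sum_\alpha v_\alpha\varphi_\alpha$ is a nonzero analytic function, so its zeros form a null set. Given an algebraic cone of positive dimension, choose a nonzero $v$ in each irreducible component. For almost every $x$, the hyperplane $\{v:\sum_\alpha v_\alpha\varphi_\alpha(x)=0\}$ contains none of them. Intersecting with it then lowers the dimension.

The $W$-tuples of inputs whose hyperplanes share a nonzero point of $V$ form a closed set. By the last paragraph and Fubini's theorem, this set is null. So for almost every sample, no function $\lambda(G_x)$ from Lemma 6 vanishes at $W$ of the points.

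Fix such a sample. The set of dichotomies induced by $F_\varepsilon$ is the same for all small $\varepsilon$. The empty dichotomy is induced by $0\in P$. Any other one is induced by nonzero functions $f_t\in F_{1/t}$, $t\to\infty$. By merging equal units and adding units of weight zero, we can make the $k$ parameter vectors of $f_t$ distinct.

By Lemma 6, positive multiples of a subsequence of the $f_t$ tend to some $p\in P$. The two dichotomies agree wherever $p\ne0$, which proves the first statement.

Let $D\ge W$ be the bound in Theorem 10. If the sample is shattered by every $F_\varepsilon$ and $m\ge D$, Sauer's lemma gives $2^m\le(em/D)^D(em/W)^W$. So $m=O(D)$. $\square$

**Corollary 12** *Suppose the unit has LIP. Draw $m$ independent labelled examples from a distribution whose input marginal has a density. Let $\mathrm{er}(f)$ and $\widehat{\mathrm{er}}(f)$ be the true and empirical classification errors. Then*
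$$\lim_{\varepsilon\to0}\ \mathbf E\sup_{f\in F_\varepsilon}|\mathrm{er}(f)-\widehat{\mathrm{er}}(f)|\le C\sqrt{\frac{W\log\log k}{m}}.$$

**Proof.** We may assume $m\ge W$. By symmetrization, the expectation is at most twice the expected Rademacher average of the zero-one losses of $F_\varepsilon$. For a class of VC-dimension at most $D$, this average is at most $C\sqrt{D/m}$ on every sample [Vershynin 2018, Chapter 8]. By Theorem 11, the average for $F_\varepsilon$ is almost surely at most $C\sqrt{D/m}+W/m$ for all small enough $\varepsilon$, with $D$ as above. It is monotone in $\varepsilon$ and bounded by 1, so dominated convergence applies. $\square$

The following example shows that the generic VC-dimension is still at least linear in $W$.

**Example 13** *Let $\varphi$ have LIP and be real for real $a$, and put $h=\lfloor k/2\rfloor$. Consider the $rh$ derivatives $\partial_1^j\varphi(0,\cdot)$ and $\partial_1^j\partial_l\varphi(0,\cdot)$ with respect to $a$, where $j<h$ and $l\ge2$. Any real combination of them is a pointwise limit of functions in $F_\varepsilon$ with real parameters. To see this, replace the $\partial_1^j$ by divided differences at $h$ points of the first axis. This leaves one directional derivative at each point, which a difference quotient approximates using one more unit. Independent analytic functions interpolate arbitrary values at almost every tuple of the same number of points. So almost every sample of size $r\lfloor k/2\rfloor$ is shattered by every $F_\varepsilon$.*

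## 3 Two Layer Neural Networks

In this section $X$ is also bounded, and all network weights are real. If $\tau$ is analytic near $0$ and none of its Taylor coefficients vanishes, then $\varphi(a,x)=\tau(a\cdot x)$ has LIP. Indeed, $\varphi_\alpha$ is a nonzero multiple of $x^\alpha$.

### 3.1 Tanh Activation Function

**Theorem 14** *Let $F_\varepsilon$ be the class of networks*
$$f(x)=w_0+\sum_{i=1}^kw_i\tanh(v_i\cdot x),\qquad\|v_i\|_\infty<\varepsilon.$$
*Then $n\lfloor k/4\rfloor\le\mathrm{gVC}(F)\le Cnk\log\log k$.*

**Proof.** The odd Taylor coefficients of tanh are nonzero, so we can take $\tau=\tanh+\cosh$. We have $1=\varphi(0,x)$ and $2\tanh(v\cdot x)=\varphi(v,x)-\varphi(-v,x)$. The upper bound is Theorem 11 with $2k+1$ units.

For the lower bound, apply the construction of Example 13 to $\tanh(a\cdot x)$ and keep the derivatives of odd order. They are nonzero multiples of at least $n\lfloor k/4\rfloor$ distinct monomials. $\square$

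Compare this with unrestricted weights. For $n\ge5$, unions of $k$ halfspaces shatter $\Omega(nk\log k)$ points of $\mathbf R^{n-1}$ [Csikós *et al.* 2018]. Place a scaled copy of these points in $X$, on a hyperplane that misses the origin. The halfspaces can then be written as $v_i\cdot x>0$, with no sample point on a boundary.

For large $T$, the network $k-1+\sum_i\tanh(Tv_i\cdot x)$ computes their union with strict signs. So an open set of samples of this size is shattered. Small weights therefore reduce the capacity by a factor $\Omega(\log k/\log\log k)$.

### 3.2 Other Activation Functions

The proof of Theorem 14 applies to any odd analytic activation whose odd Taylor coefficients are nonzero. For some activations, hidden offsets can be absorbed into complex parameters. The offsets then need not be small.

**Theorem 15** *Let $F_\varepsilon$ be the class of networks*
$$f(x)=w_0+\sum_{i=1}^kw_i\,\sigma(v_i\cdot x+b_i),\qquad\|v_i\|_\infty<\varepsilon,\quad b_i\in\mathbf R,$$
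*where $\sigma$ is $\arctan$, $\sin$, or a rational function which is bounded on $\mathbf R$ and has only simple poles. Then $\mathrm{gVC}(F)\le C_\sigma nk\log\log k$, where $C_\sigma$ depends only on $\sigma$.*

**Proof.** For the sine, take $\tau=\exp$ and $a=\pm\mathrm iv$. For arctan, take $\tau(s)=1+\ln(1+s)$ and $a=\mathrm iv/(1+\mathrm ib)$. Then $\|a\|_\infty\le\|v\|_\infty$, and for small $v$,
$$\arctan(v\cdot x+b)=\arctan b+\frac{\tau(a\cdot x)-\tau(\bar a\cdot x)}{2\mathrm i}.$$
For a rational function, use partial fractions and $\tau(s)=1/(1+s)$. Each pole $\xi$ is nonreal, and
$$\frac1{v\cdot x+b-\xi}=\frac{\tau(a\cdot x)}{b-\xi},\qquad a=\frac v{b-\xi},\qquad\|a\|_\infty\le\frac{\|v\|_\infty}{|\mathrm{Im}\,\xi|}.$$
In each case the network is a sum of $O(k)$ units with parameters of size $O(\varepsilon)$, so Theorem 11 applies. $\square$

### 3.3 Radial Basis Functions

Here the small parameters are the centres.

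**Theorem 16** *Let $g$ be a nonzero, real analytic, square integrable function on $\mathbf R^n$, such as $g(x)=e^{-\|x\|^2}$. Let $F_\varepsilon$ consist of the functions $\sum_{i=1}^kw_i\,g(x-c_i)$ with $\|c_i\|_\infty<\varepsilon$. Then $n\lfloor k/2\rfloor\le\mathrm{gVC}(F)\le Cnk\log\log k$.*

**Proof.** Since $X$ is bounded, $g(x-a)$ is a unit. If LIP fails, then $Q(\partial)g=0$ on $X$ for some nonzero polynomial $Q$. By analyticity this holds on $\mathbf R^n$. The Fourier transform of $g$ then vanishes almost everywhere off the zero set of a nonzero polynomial, so $g=0$. This is a contradiction, so Theorem 11 and Example 13 apply. $\square$

With unrestricted centres and $n\ge4$, gaussian networks again shatter an open set of samples of size $\Omega(nk\log k)$. This is because they include $e^{-\|x\|^2}\big(\sum_{i<k}e^{T(v_i\cdot x+b_i)}-1\big)$, which computes a union of $k-1$ halfspaces for large $T$.

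### 3.4 Sharpness of the Upper Bound

We finish by checking that the double logarithm in Theorem 11 is necessary. The argument combines the second moment calculation for spiked tensors [Montanari *et al.* 2015], Maurey's sampling argument (see [Barron 1993]), and the approximation of monomials by units with small weights [Leshno *et al.* 1993].

**Proposition 17** *Suppose $0\in X$. There are pairs $(n,k)$ with $k$ arbitrarily large for which the tanh networks of Theorem 14 and the gaussian networks of Theorem 16 have $\mathrm{gVC}(F)\ge cnk\log\log k$.*

**Proof.** Up to the positive factor $e^{-\|x\|^2}$, gaussian networks are networks with activation $\exp$. So let $\sigma$ be $\exp$ or $\tanh$, and rescale so that $X$ contains the unit sphere. Let $d$ be a large odd integer, $n=d^2$, and $\beta^2=(n/8)\ln d$.

We use standard facts about spherical harmonics [Müller 1966]. The space $\mathcal H$ of harmonics of degree $d$ has dimension $N$, where $\frac12\binom{n+d-1}d\le N\le4^n$. Give it the $L^2$ norm of the uniform probability measure. There is an odd polynomial $Y$ of degree $d$ such that, for unit vectors $v$, the functions $Z_v(x)=\sqrt N\,Y(v\cdot x)$ have norm 1 in $\mathcal H$ and satisfy $\langle Z_v,Z_{v'}\rangle=Y(v\cdot v')$. Laplace's formula gives
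$$|Y(s)|\le\mathbf E\big(s^2+(1-s^2)\omega^2\big)^{d/2},$$
where $\omega$ is one coordinate of a uniform unit vector in $\mathbf R^{n-1}$.

For independent uniform $v,v'$, put $\xi=Y(v\cdot v')$. Then $\mathbf E\xi=0$ and $\mathbf E\xi^2=1/N$. If $1-(v\cdot v')^2\ge d^{-1/2}$, then
$$|\xi|\le e^{-\sqrt d/4}+\Pr(\omega^2>1/2)=o(\beta^{-2}).$$
The remaining two caps have probability at most $d^{-(n-1)/4}=o(e^{-\beta^2}/N)$. Hence
$$\mathbf Ee^{\beta^2\xi}=1+o(1),\qquad \mathbf E\,\xi e^{\beta^2\xi}=\mathbf E\,\xi(e^{\beta^2\xi}-1)\le(1+o(1))\beta^2/N. \tag{6}$$

Let $g$ be a standard gaussian vector in $\mathcal H$. Define
$$\psi(v)=e^{\beta\langle g,Z_v\rangle-\beta^2/2},\qquad\Lambda=\mathbf E_v\psi(v),\qquad U=\mathbf E_v\psi(v)Z_v.$$
The two expectations in (6) equal $\mathbf E\Lambda^2$ and $\mathbf E\|U\|^2$. Also $\mathbf E\langle U,g\rangle=\beta$. It follows that $\mathbf E\|U-\beta g/N\|^2=o(\beta^2/N)$.

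Draw $\ell=\lceil50N/\beta^2\rceil$ independent points $v_i$ with density $\psi/\Lambda$. Given $g$, the function $(\Lambda/\ell)\sum_iZ_{v_i}$ has mean $U$ and variance at most $\Lambda^2/\ell$. Multiplying it by $N/\beta$ gives a function $f$ with $\mathbf E\|f-g\|^2\le N/25$.

Let $\Sigma$ be the class of linear combinations of $\ell$ polynomials $Y(v\cdot x)$. Let $h$ range over the $\pm1$ valued functions obtained by thresholding its members. Since $g(x)$ is normal with variance $N$,
$$\mathbf E\sup_h\int hg\ \ge\ \mathbf E\|g\|_1-2\,\mathbf E\|f-g\|_1\ \ge\ \big(\sqrt{2/\pi}-2/5\big)\sqrt N.$$
The increments of this gaussian process have standard deviation at most $\|h-h'\|_2$. Dudley's inequality and the covering bound $(C/\delta)^{C\,\mathrm{VCdim}}$ [Vershynin 2018, Chapter 8] bound the left side by $C\sqrt{\mathrm{VCdim}(\Sigma)}$. So $\Sigma$ shatters at least $cN$ points of the sphere. Subtracting a small constant makes all signs strict, and then the same polynomials shatter every nearby sample in $X$.

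It remains to approximate these polynomials by networks. Write $\sigma(s)=\sum\sigma_js^j$. If $\sigma_j\ne0$, then uniformly on $X$,
$$\sum_ic_i(v_i\cdot x)^j=\sum_i\frac{c_i\,\sigma(\delta v_i\cdot x)}{\sigma_j\delta^j}+(\text{a polynomial of degree}<j)+O(\delta).$$
The polynomial depends on $\delta$, and is odd for tanh. Fix a small $\delta$ to remove the part of degree $d$, using $\ell$ units. Then remove the lower degrees in turn, each with its own $\delta$.

For $j\ge3$ and $n\ge6$, every real form of degree $j$ is a linear combination of at most $2\lceil\binom{n+j-1}j/n\rceil$ powers of linear forms [Blekherman and Teitler 2015, Corollary 9]. Degrees 0, 1 and 2 need at most $n+2$ units in all. So the lower degrees together need $O(dN/n^2)=o(\ell)$ units.

Thus $\mathrm{gVC}(F)\ge cN$ with $k=2\ell=O(N/(n\log d))$. Since $\log\log k=O(\log d)$, the result follows. $\square$

## 4 Conclusions

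Small weights do not make a smooth network as simple as a linear classifier, but they do reduce its capacity, even without a margin. Outside a null set of samples, they lower the number of points that can be shattered per weight from $\Omega(\log k)$ to $O(\log\log k)$. No smaller order of growth in $k$ holds for all input dimensions.

The required $\varepsilon$ depends on the sample, and in Corollary 12 on the distribution and the sample size. We have not bounded the worst case VC-dimension at a fixed $\varepsilon$. Our results also do not cover tanh networks with adjustable hidden offsets. That unit fails LIP at the origin, and the method of Theorem 15 does not apply because tanh has infinitely many poles. Finally, the networks in Proposition 17 are very wide. We do not know whether the generic VC-dimension is $\Theta(W)$ when $k$ is polynomial in $n$.
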